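# A Short Proof of the Floating-point Entropy Bound Behind the Landauer Cost of Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum energy needed to fit a model on digital hardware depends on the entropy of floating-point registers. D'Ambrosia, Daniels, DeWeese, and Sahai estimate this energy for linear regression. Their estimate rests on a theorem: smoothing the floating-point bin size changes the approximate entropy by at most half a bit per register, plus an underflow term. The existing proofs treat each type of bin separately. We prove the theorem, with the same constants and no case analysis, by averaging two consecutive instances of one inequality. We also rederive the closed-form entropies in their cost formula and bound that formula's total error in single precision.

## I. Introduction

Erasing information costs energy [1], so a device that fits a model and then discards its data has a minimum energy budget [2]. D'Ambrosia, Daniels, DeWeese, and Sahai [3] estimate this budget for a line through the origin, with every number stored in floating point. Building on the relation between discrete and differential entropy in [4], they replace the staircase of bin sizes by a linear function, which leads to closed forms.

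We take the main theorem of [3] to be Theorem C.1, the error bound for this replacement, since all of its closed-form costs depend on it. The proof there computes the widths of interior bins, exponent-boundary bins, and outer clipping bins, and splits the last case again by precision. The companion paper [5, Thm. 2] uses the same three cases. We know of no other proof.

Here we show that none of these widths needs to be computed. The relative gap between neighboring floating-point numbers varies by at most a factor of two, which is the classical "wobble" [6], [7, Ch. 2]. This fact can be written as a pair of inequalities that are *linear* in the endpoints of the gap. A rounding bin is the average of two adjacent gaps, so it satisfies the same inequalities. This averaging step is our main contribution.

Section III describes the bound and the closed forms. Sections IV and V apply them to exact regression and to stochastic gradient descent (SGD). **The main theorem is Theorem 1, stated and proved in App. B.** Its proof uses only the definitions of Section III. The other results complete the path from that theorem to the cost formula. No result of [3] or [5] is assumed.

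## II. Preliminaries

We write $\log$ for the base-2 logarithm, $H$ for discrete entropy, $h$ for differential entropy, $\psi$ for the digamma function, and $\gamma_e$ for Euler's constant. A subscript $fp$ denotes coordinatewise rounding to the nearest representable number.

The data are independent copies of $(X,Y)$, where $Y=wX+\xi$, and $X\sim\mathcal N(0,\sigma_x^2)$ and $\xi\sim\mathcal N(0,\sigma_\xi^2)$ are independent and nondegenerate. Put $\mathrm{SNR}\triangleq w^2\sigma_x^2/\sigma_\xi^2$. Exact regression on $n$ samples returns $\hat W=\sum X_iY_i/\sum X_i^2$. SGD returns $\hat W_\tau$ after $\tau$ batches of size $B$.

We adopt the physical model of [3], and take its Landauer costs at temperature $T$ as definitions:

$$\Delta E^{Ex}_{min}\triangleq k_BT\ln[2]\big(nH(X_{fp},Y_{fp})-H(\hat W_{fp})\big),\tag{1}$$

$$\Delta E^{SGD}_{min}\triangleq k_BT\ln[2]\big(\tau BH(X_{fp},Y_{fp})-H(\hat W_{fp,\tau})\big).\tag{2}$$

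## III. The Entropy of a Floating-point Register

### A. The Grid and Its Bins

Fix a precision $p\ge1$ and a number of exponent bits $E\ge0$. Let $N\triangleq2^{p-1}$, $e_{\min}\triangleq1-2^{E-1}$, and $e_{\max}\triangleq2^{E-1}$. List the numbers

$$2^m k/N,\qquad k\in\{N,\dots,2N-1\},\quad m\in\{e_{\min},e_{\min}+1,\dots\},\tag{3}$$

in increasing order as $v_1<v_2<\cdots$. The format of [3] represents exactly $\pm v_1,\dots,\pm v_L$, where $L=2^EN$. These are the values with $m\le e_{\max}$.

Let $b_i\triangleq(v_i+v_{i+1})/2$. The *bins* are $[0,b_1)$, the intervals $[b_{i-1},b_i)$ for $i\ge2$, and their mirror images. Let $\Delta(x)$ be the length of the bin containing $x$. Two midpoints have special roles:

$$a\triangleq b_1=2^{e_{\min}}(1+2^{-p}),\qquad b_L=2^{e_{\max}+1}-2^{e_{\max}-p}.$$

The two bins next to zero make up $(-a,a)$. The granular region of [3] is exactly $\mathbb U=[-b_L,b_L]$, so its outer clipping bins are ordinary bins of the continued grid. On $\mathbb U$, our $\Delta$ is therefore the bin-size function of [3]. (For $p=1$, the displayed definition in [3] differs from the true length of the outer bins. Its proof uses the true length, as we do.)

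### B. Smoothing the Bin Size

The smoothed bin size is $\Delta_s(x)\triangleq|x|/(\sqrt2N)$. For a random vector $\mathbf X$ in $\mathbb R^d$, the first two approximations to $H(\mathbf X_{fp})$ in [3] are

$$\tilde H(\mathbf X_{fp})\triangleq h(\mathbf X)-\sum_{j=1}^d\mathbb E\log\Delta(X_j),\tag{4}$$

$$\tilde H_s(\mathbf X_{fp})\triangleq h(\mathbf X)-\sum_{j=1}^d\mathbb E\log\Delta_s(X_j)=d\left(p-\tfrac12\right)+h(\mathbf X)-\sum_{j=1}^d\mathbb E\log|X_j|.\tag{5}$$

Theorem 1 shows that they differ by at most $d/2+\varepsilon_0(\mathbf X)$, where

$$\varepsilon_0(\mathbf X)\triangleq\sum_{j=1}^d\int_{-a}^{a}f_{X_j}(x)\left|\log\frac{\Delta_s(x)}{a}\right|dx.\tag{6}$$

For a scalar concentrated near $\mu\ne0$, the third approximation in [3] replaces $\mathbb E\log|X|$ in Eq. (5) by $\log|\mu|$. The result is denoted $\tilde H_s^\mu$, and Lemma 2 bounds the change.

### C. Gaussian Data

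By Theorem 3, every centered Gaussian scalar has the same smoothed entropy,

$$\tilde H_s^0(p)\triangleq p+\tfrac12\log[2\pi e]+\frac{\gamma_e}{2\ln2}\approx p+2.46,\tag{7}$$

and one data point has

$$\tilde H_s(X_{fp},Y_{fp})=2\tilde H_s^0(p)-\tfrac12\log[1+\mathrm{SNR}].\tag{8}$$

## IV. Landauer Cost of the Exact Fit

Lemma 4 gives the law and entropy of $Z\triangleq\hat W-w$. Substituting the approximations into Eq. (1) yields the formula of [3], namely $\Delta E^{Ex}_{min}\approx k_BT\ln[2]\,F_n$ with

$$F_n\triangleq n\left(2\tilde H_s^0(p)-\tfrac12\log[1+\mathrm{SNR}]\right)-\left(h(Z)+p-\tfrac12-\log|w|\right).\tag{9}$$

In [3], the passage from $H$ to $\tilde H$ is supported by a slow-variation argument and by numerical evidence. Theorem 5 replaces this with an inequality. For $p=24$, $E=8$, $\sigma_x,\sigma_\xi\in[2^{-40},2^{40}]$, $0<\mathrm{SNR}\le10^4$, and $n\ge3$,

$$\left|\frac{\Delta E^{Ex}_{min}}{k_BT\ln2}-F_n\right|\le(1+10^{-4})\,n+\frac12+\frac{3\log e}{(n-2)\,\mathrm{SNR}}.\tag{10}$$

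For comparison, the first term of $F_n$ exceeds $46n$ in this range.

## V. Landauer Cost of the Fit by Stochastic Gradient Descent

For SGD, [3] models $\hat W_\tau$ as a Gaussian by means of an Ornstein–Uhlenbeck approximation. Within that model, Theorem 1 and Lemma 2 control the same two replacements as above. We do not prove that the model is accurate, but the cost per sample does not require it. A 32-bit register has entropy between 0 and 32, so in the range of Section IV, Eq. (2) and Theorem 5 give

$$\left|\frac{\Delta E^{SGD}_{min}}{\tau B\,k_BT\ln2}-\tilde H_s(X_{fp},Y_{fp})\right|\le1+10^{-4}+\frac{32}{\tau B}.\tag{11}$$

## VI. Discussion

The half bit in Theorem 1 comes from the gaps of the grid, and rounding passes it on to the bins. The proof therefore extends to any thresholds $b_i=(1-\theta)v_i+\theta v_{i+1}$ with fixed $\theta\in[0,1]$, including truncation, by taking a weighted average. In radix $\beta$, with $N=\beta^{p-1}$ and $\Delta_s(x)=|x|/(\sqrt\beta N)$, the same argument gives $\frac d2\log\beta$ in place of $\frac d2$.

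No smaller constant works for all binary formats. When $p=1$, the ratio $|x|/\Delta(x)$ equals 1 at $b_1$. Densities concentrated just above $b_1$ in every coordinate then have $\varepsilon_0=0$ and error approaching $d/2$.

We have not revisited the profit model or the mismatch-cost bound of [3].

## Appendix A: Summary Table

| Result in [3] | Argument in [3] | Argument here |
|---|---|---|
| **Thm. C.1**, with Cor. C.1.1 | Three bin types, one split further by precision | **Theorem 1:** one average |
| Approximation 3, with Lemmas C.2–C.3 | Taylor remainder, three events, Gaussian tail bounds | Lemma 2: reduction to a uniform variable |
| Thms. D.1–D.2 | Two separate calculations | Theorem 3: the same calculation, done once |
| Lemmas G.1 and H.1 | An $n$-dimensional integral and trigonometric integrals | Lemma 4: a ratio of chi-square variables |
| Cost formula, Sec. IV | No bound on the total error | Theorem 5: explicit bound |

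## Appendix B: Bounding the Approximation Errors

### Smoothing the bin size

**Theorem 1 (Half a bit per register).** *Let $p\ge1$ and $E\ge0$. Let $\mathbf X$ have a density on $\mathbb R^d$ for which $h(\mathbf X)$ and each $\mathbb E\log|X_j|$ are finite. Then*

$$\big|\tilde H(\mathbf X_{fp})-\tilde H_s(\mathbf X_{fp})\big|\le\frac d2+\varepsilon_0(\mathbf X).$$

*Moreover, with $C_0\triangleq2a(p-\frac12+\log e)$,*

$$\varepsilon_0(\mathbf X)\le C_0\sum_{j=1}^d\sup_{|x|<a}f_{X_j}(x).$$

*Proof.* Let $g_i=v_{i+1}-v_i$. By Eq. (3), $v_i=kg_i$ and $v_{i+1}=(k+1)g_i$ for some $k$ with $N\le k\le2N-1$. Thus

$$Ng_i\le v_i,\qquad v_{i+1}\le2Ng_i.$$

For $i\ge2$, average these inequalities over the indices $i-1$ and $i$. Since $(g_{i-1}+g_i)/2=b_i-b_{i-1}$, we get

$$N(b_i-b_{i-1})\le b_{i-1},\qquad b_i\le2N(b_i-b_{i-1}).$$

Hence

$$N\Delta(x)\le|x|\le2N\Delta(x)\qquad\text{whenever }|x|\ge a,\tag{12}$$

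which says that $|\log[\Delta_s(x)/\Delta(x)]|\le\frac12$ for these $x$. By Eqs. (4) and (5),

$$\tilde H(\mathbf X_{fp})-\tilde H_s(\mathbf X_{fp})=\sum_{j=1}^d\mathbb E\log\frac{\Delta_s(X_j)}{\Delta(X_j)}.$$

In the $j$th term, the event $|X_j|\ge a$ contributes at most $\frac12$ in absolute value. On its complement $\Delta(X_j)=a$, so the contribution is at most the $j$th term of Eq. (6). This proves the first claim. The second follows from

$$\int_{-a}^a\left|\log\frac{\Delta_s(x)}a\right|dx=2\int_0^a\left(p-\tfrac12+\log\frac ax\right)dx=C_0.\qquad\blacksquare$$

In [3] the density is assumed differentiable and supported on the compact cube $\mathbb U^d$. It is then bounded, as are its marginals, so our hypotheses hold and $\varepsilon_0$ is finite. In that setting $\tilde H_s$ equals the quantity called $\tilde H_{s,\mathbb U}$ in [3]. Theorem 1 therefore contains [3, Thm. C.1] in full. It also gives [3, Cor. C.1.1], whose Gaussian and Student cases follow by evaluating the density at zero.

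### Replacing the log-moment

**Lemma 2 (Log-moment of a shifted symmetric unimodal variable).** *Let $Z$ have an even density that is nonincreasing on $(0,\infty)$, with variance $\sigma^2<\infty$. For $\mu\ne0$, the quantity $D\triangleq\mathbb E\ln|\mu+Z|-\ln|\mu|$ satisfies*

$$|D|\le\frac{3\sigma^2}{\mu^2},\qquad\left|D+\frac{\sigma^2}{2\mu^2}\right|\le\frac{5\,\mathbb EZ^4}{\mu^4}.$$

*Proof.* Slicing the region under the density horizontally shows that $Z/\mu$ is distributed as $RU$, where $U$ is uniform on $[-1,1]$ and $R\ge0$ is independent of $U$. This is Khinchine's representation [8, Sec. V.9]. Hence $D=\mathbb E\varphi(R)$, where $\varphi(r)=\mathbb E\ln|1+rU|$.

For $r<1$, termwise integration gives

$$\varphi(r)=-\sum_{k\ge1}\frac{r^{2k}}{2k(2k+1)},\qquad\text{where }\sum_{k\ge1}\frac1{2k(2k+1)}<1.$$

For $r\ge1$,

$$-1\le\ln r-1\le\varphi(r)\le\tfrac12\ln[1+r^2/3]\le r^2/6.$$

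The lower bound on $\varphi$ holds because, among intervals of length $2r$, the mean of $\ln|t|$ is smallest on $[-r,r]$. The upper bound is Jensen's inequality applied to $(1+rU)^2$.

In both ranges, $|\varphi(r)|\le r^2$ and $|\varphi(r)+r^2/6|\le r^4$. Now take expectations, using $\mathbb ER^2=3\sigma^2/\mu^2$ and $\mathbb ER^4=5\,\mathbb EZ^4/\mu^4$. ∎

The lemma covers the Gaussian law and the Student law with $n>2$, the two cases in which [3] uses its third approximation. For the Gaussian, it improves the remainder in [3] from $O(\sigma^3/|\mu|^3)$ to $15\sigma^4/\mu^4$.

## Appendix C: Computing the Gaussian and Student Entropies

Both computations use standard distribution theory [9], and we claim no novelty for them. If $V\sim\chi_k^2$, then $\mathbb EV^t=2^t\Gamma(k/2+t)/\Gamma(k/2)$. Differentiating at $t=0$ gives

$$\mathbb E\ln V=\ln2+\psi(k/2).\tag{13}$$

**Theorem 3 (Centered Gaussian vectors; compare [5, Table I]).** *If $\mathbf X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, then*

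$$\tilde H_s(\mathbf X_{fp})=d\,\tilde H_s^0(p)+\frac12\log\frac{\det\Sigma}{\prod_j\Sigma_{jj}}.$$

*In particular, the value for $d=1$ is Eq. (7), and Eq. (8) holds.*

*Proof.* Since $\psi(\frac12)=-\gamma_e-2\ln2$, Eq. (13) with $k=1$ gives

$$\mathbb E\log|X_j|=\tfrac12\log\Sigma_{jj}-\tfrac12-\frac{\gamma_e}{2\ln2}.$$

Insert this and $h(\mathbf X)=\frac12\log[(2\pi e)^d\det\Sigma]$ [10] into Eq. (5). For $(X,Y)$, we have $\det\Sigma=\sigma_x^2\sigma_\xi^2$ and $\Sigma_{11}\Sigma_{22}=\sigma_x^2\sigma_\xi^2(1+\mathrm{SNR})$. ∎

**Lemma 4 (Law and entropy of the slope error).** *Let $s=\sigma_\xi/\sigma_x$ and $c_n=\Gamma(\frac{n+1}2)/(\sqrt\pi\,\Gamma(\frac n2))$. For $n\ge1$, the error $Z=\hat W-w$ has density*

$$f_Z(z)=\frac{c_n}s\left(1+\frac{z^2}{s^2}\right)^{-(n+1)/2}$$

*and entropy*

$$h(Z)=\log\frac s{c_n}+\frac{n+1}{2\ln2}\left[\psi\left(\frac{n+1}2\right)-\psi\left(\frac n2\right)\right].$$

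*For $n>2$, its variance is $s^2/(n-2)$.*

*Proof.* Given $X_1,\dots,X_n$, the variable $G=\sum X_i\xi_i\big/\big(\sigma_\xi\sqrt{\sum X_i^2}\big)$ is standard normal. It is therefore independent of $V=\sum X_i^2/\sigma_x^2\sim\chi_n^2$. Thus $Z=sG/\sqrt V$ is, by definition, $s/\sqrt n$ times a Student variable with $n$ degrees of freedom. This gives the density and the variance [9].

Finally, $1+Z^2/s^2=(V+G^2)/V$ and $V+G^2\sim\chi^2_{n+1}$. Two applications of Eq. (13) evaluate $h(Z)=-\mathbb E\log f_Z(Z)$. ∎

## Appendix D: Bounding the Total Error of the Cost Formula

This appendix goes beyond what is proved in [3]. Nothing in Apps. B and C depends on it.

**Theorem 5 (Total error in single precision).** *Let $p=24$, $E=8$, $\sigma_x,\sigma_\xi\in[2^{-40},2^{40}]$, $\mathrm{SNR}\le10^4$, and $n\ge3$. Then*

$$\big|H(X_{fp},Y_{fp})-\tilde H_s(X_{fp},Y_{fp})\big|\le1+6\cdot10^{-5},$$

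$$\big|H(\hat W_{fp})-\tilde H_s(\hat W_{fp})\big|\le\tfrac12+2\cdot10^{-5}\,n.$$

*If also $w\ne0$, then Eq. (10) holds.*

We first compare $H$ with $\tilde H$. The divergence identity below is the one used in [3]–[5]. The idea of controlling such differences through the regularity of $\log f$ comes from [4], [11]. A *cell* is a product of $d$ bins of the continued grid.

**Lemma 6 (Discretization and overflow).** *Let $E\ge1$, and let $\mathbf X$ be as in Theorem 1, with a positive density $f$. Given $\mathbf X$, draw $\mathbf X'$ uniformly from the cell containing $\mathbf X$. Suppose that $\kappa\triangleq\mathbb E\log[f(\mathbf X)/f(\mathbf X')]$ is finite. Then*

$$-p\,2^{1-e_{\max}}\sum_{j=1}^d\mathbb E|X_j|\;\le\;H(\mathbf X_{fp})-\tilde H(\mathbf X_{fp})\;\le\;\kappa.$$

*Proof.* Let $I$ be the cell containing $\mathbf X$, and let $\bar f$ be the density obtained by averaging $f$ over each cell. The cell containing $\mathbf x$ has probability $\bar f(\mathbf x)\prod_j\Delta(x_j)$, so

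$$H(I)-\tilde H(\mathbf X_{fp})=\mathbb E\log[f(\mathbf X)/\bar f(\mathbf X)].$$

The right side is a Kullback–Leibler divergence, so it is nonnegative. It is at most $\kappa$ by Jensen's inequality on each cell.

Since $\mathbf X_{fp}$ is a function of $I$, we have $H(\mathbf X_{fp})=H(I)-H(I\mid\mathbf X_{fp})$. The stored value determines the bin of $X_j$ unless $|X_j|\in[b_{i-1},b_i)$ with $i\ge L$. In that case $v_i$ has exponent $e_{\max}+k$ for some $k\ge0$. Encode its mantissa in $p-1$ bits and encode $k$ in unary with $k+1$ bits. Because $v_i\le2b_{i-1}\le2|X_j|$, this prefix code has length

$$p+k\le p\,2^k\le p\,2^{-e_{\max}}v_i\le p\,2^{1-e_{\max}}|X_j|.$$

Entropy is at most the expected length of a prefix code [10]. Summing over $j$ bounds $H(I\mid\mathbf X_{fp})$ and proves the lemma. ∎

*Proof of Theorem 5.* Put $\rho=\sqrt{1+\mathrm{SNR}}<101$. Then $\rho/N<1.21\cdot10^{-5}$ and $a<2^{-126}$. By Eq. (12), each coordinate in Lemma 6 satisfies

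$$|X_j'-X_j|\le\Delta(X_j)\le a+|X_j|/N.\tag{14}$$

*The data.* Up to an additive constant, $-\ln f(x,y)=\frac12\|A(x,y)\|^2$, where $A(x,y)=(x/\sigma_x,\,(y-wx)/\sigma_\xi)$. The columns of $A$ have norms $\rho/\sigma_x$ and $\rho/\sigma_y$, where $\sigma_y=\rho\sigma_\xi$ is the standard deviation of $Y$. By Eq. (14), the $L^2$ norm of $A(X'-X,Y'-Y)$ is at most

$$\delta\triangleq\rho\left(\frac2N+\frac a{\sigma_x}+\frac a{\sigma_y}\right)<2.5\cdot10^{-5}.$$

The $L^2$ norm of $A(X,Y)$ is $\sqrt2$. The triangle inequality gives $\kappa\le(\sqrt2\,\delta+\delta^2/2)\log e<5.2\cdot10^{-5}$.

*The slope.* By Lemma 4,

$$|(\ln f_Z)'(z)|=\frac{(n+1)|z|}{s^2+z^2}\le\frac ns,\qquad\mathbb E|\hat W|\le\sqrt{w^2+s^2}=s\rho.$$

Eq. (14) then gives $\kappa\le n(a/s+\rho/N)\log e<1.8\cdot10^{-5}\,n$.

*Underflow and overflow.* The densities of $X$ and $Y$ are at most $2^{40}$. With $V\sim\chi_n^2$, we have $c_n=\mathbb E\sqrt{V/(2\pi)}\le n$, so the density of $\hat W$ is at most $2^{80}n$. Since $C_0<2^{-120}$, Theorem 1 gives $\varepsilon_0\le2^{-79}$ for the data and $\varepsilon_0\le2^{-40}n$ for the slope. All three first absolute moments are below $2^{87}$, and $p\,2^{1-e_{\max}}<2^{-122}$. The overflow term in Lemma 6 is therefore below $2^{-35}$ per coordinate.

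Adding the bounds of Theorem 1 and Lemma 6 proves the two displayed claims. If $w\ne0$, Lemmas 2 and 4 give

$$\big|\tilde H_s(\hat W_{fp})-\tilde H_s^w(\hat W_{fp})\big|\le\frac{3\log e}{(n-2)\,\mathrm{SNR}}.$$

Substituting these three estimates and Eq. (8) into Eq. (1) yields Eq. (10). ∎
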